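\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,etoolbox}
\AtEndEnvironment{proof}{\qed}
\newtheorem{fact}{Fact}
\makeatletter\@addtoreset{lemma}{section}\makeatother
\renewcommand{\thelemma}{\thesection.\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ms}{M^{\star}}

\begin{document}
\title{Constant-Approximate Two-Facility Location with an Asymptotically Optimal Strategyproofness Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two-Facility Location with an Optimal Strategyproofness Factor}
\institute{}
\maketitle

\begin{abstract}
We consider deterministic anonymous mechanisms that serve $n$ agents on the real line with two facilities in the plane, under the Manhattan distance. Fullerton, Hu, and Plaxton gave a Lipschitz continuous mechanism that approximates the optimal social cost within a constant factor and lets no agent gain more than a constant factor by lying. We reduce the latter factor to $1+O(1/n)$, while the approximation ratio and the Lipschitz factor remain absolute (though very large) constants. We also prove that this rate is optimal: for every constant $\alpha$, an $\alpha$-approximate mechanism lets some agent gain a factor of $1+\Omega(1/n)$. The same argument shows that an exactly strategyproof mechanism in this model has approximation ratio $\Omega(\log n/(\log\log n)^2)$.
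\keywords{Facility Location \and Mechanism Design \and Approximate Strategyproofness}
\end{abstract}

\section{Introduction}

In the facility location problem, agents report their positions, a mechanism chooses sites for the facilities, and each agent pays the distance to the closest site. One would like the sum of these distances, the social cost, to be small, and one would like no agent to profit from a false report. For one facility on the line, the median achieves both goals~\cite{Moulin,PT}. For two facilities the goals conflict. Every deterministic strategyproof mechanism has approximation ratio $\Omega(n)$~\cite{Lu}, and for $n\ge5$ the best ratio is $n-2$~\cite{FT,PT}.

Fullerton, Hu, and Plaxton~\cite{FHP} escaped this barrier by making two concessions. They allow the facilities to leave the line, and they allow a liar to reduce her cost by a constant factor. Their main theorem provides a mechanism that is constant-approximate, constant-strategyproof, and constant-Lipschitz. The guarantee against lying is loose: even for their simpler, discontinuous mechanism, the proven factor is $6+3\sqrt3\approx11.2$. They ask how this factor trades off against the approximation ratio. We determine how close to $1$ it can be when the ratio is constant.

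\subsection{Our Contributions}

All of our results are in the model of~\cite{FHP}: mechanisms are deterministic and anonymous, agents lie on the line, and distances to the facilities are Manhattan distances.

Our first result (Theorem~\ref{thm:upper}) is a mechanism $\Ms$ that is $O(1)$-approximate, $(1+O(1/n))$-strategyproof, and $O(1)$-Lipschitz. Consequently, for each $\eps\in(0,1]$ there is a mechanism that is $(1+\eps)$-strategyproof, $O(1/\eps)$-approximate, and $O(1)$-Lipschitz for all $n$. The hidden constants are absolute. They are also far larger than those of~\cite{FHP}, so the improvement is asymptotic.

Our second result (Theorem~\ref{thm:lower}) is a matching lower bound, which does not assume continuity. For every constant $\alpha$ and all large $n$, an $\alpha$-approximate mechanism has strategyproofness factor $1+\Omega(1/n)$. Thus for each sufficiently large constant $\alpha$, the optimal factor is $1+\Theta(1/n)$. In particular, access to the plane does not by itself yield a strategyproof constant-approximate mechanism.

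The idea of lifting facilities by an amount proportional to the optimal cost comes from~\cite{FHP}. There, a facility serving $s$ agents is lifted by about $1/s$ times that cost, a quantity that a member of a small cluster can change by a constant factor. We place the facility of a small cluster by a new rule that its users essentially cannot manipulate. A further lift, of order $1/n$ times the optimal cost, absorbs the errors that remain.

\subsection{Related Work}

\subsubsection{Facility Location in Higher Dimensions}
Gomes et al.~\cite{Gomes} also place a facility outside the domain of the agents. For one facility, the maximum cost, and Euclidean distance, they obtain a tight deterministic ratio of $\sqrt2$ from the line to the plane. Qin, Fang, and Liu~\cite{QFL} add one facility on the line next to an existing one, and obtain a deterministic ratio of $n$ for the social cost. The rule of Section~\ref{sec:base} addresses a lifted form of their problem. Its price term is inspired by equal cost sharing~\cite{MS}.

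\subsubsection{Strategyproofness Relaxations}
Multiplicative relaxations were studied for obnoxious facilities by Oomine et al.~\cite{Oomine}. Nissim, Smorodinsky, and Tennenholtz~\cite{NST} exploit large populations, but use randomization and imposition and incur additive error. Randomized mechanisms that are strategyproof in expectation attain constant ratios on the line for two facilities~\cite{Lu,MP} and for three~\cite{AMS,Jia}. We are not aware of an earlier improvement of the deterministic guarantees of~\cite{FHP}.

\section{Preliminaries}

An $n$-profile is a vector $\pi\in\R^n$ with $\pi_1\le\dots\le\pi_n$. The distance from $x\in\R$ to a facility $(y,h)\in\R^2$ is $|x-y|+|h|$. A mechanism $M$ maps each profile to two facilities, listed in lexicographic order, and $d(x,M(\pi))$ is the distance from $x$ to the closer one. Let $C(\pi)$ be the least possible value of the social cost. It is attained on the line, and $|C(\pi)-C(\pi')|\le\|\pi-\pi'\|_1$.

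As in~\cite{FHP}, we use the following terms, where the factors may depend on $n$.
\begin{enumerate}
\item $M$ is \emph{$\alpha$-approximate} if $\sum_i d(\pi_i,M(\pi))\le\alpha C(\pi)$ for all $\pi$.
\item $M$ is \emph{$\lambda$-strategyproof} if $d(\xi,M(\pi))\le\lambda\,d(\xi,M(\pi'))$ whenever $\pi'$ arises from $\pi$ by changing the report of an agent located at $\xi$.
\item $M$ is \emph{$\mu$-Lipschitz} if $\|M(\pi)-M(\pi')\|_1\le\mu\|\pi-\pi'\|_1$ for all $n$-profiles $\pi,\pi'$.
\end{enumerate}

We represent a facility $(y,h)$ by the interval $[a,b]=[y-|h|,y+|h|]$, and our own facilities have $h\ge0$. Then
\[
d(x,[a,b])=\max(x-a,\;b-x),
\]
which is the distance from $x$ to the \emph{farthest} point of $[a,b]$. Hence a subinterval is at least as good for every agent. We write $v_+$ for $\max(v,0)$.

\begin{fact}[\cite{PT}]\label{fact:extremes}
Placing the facilities at $\pi_1$ and $\pi_n$ is $1$-strategyproof and $n$-approximate. It is clearly also $1$-Lipschitz.
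\end{fact}

\begin{fact}\label{fact:order}
If $\pi'$ arises from $\pi$ by a misreport of an agent at $\xi$, then for all $i$ we have $(\pi_i-\xi)_+\le(\pi'_i-\xi)_+$ and $(\xi-\pi_i)_+\le(\xi-\pi'_i)_+$. Moreover, $\pi_{i-1}\le\pi_i'\le\pi_{i+1}$ for $1<i<n$.
\end{fact}

We fix $\omega=10^6$, $\kappa=200\omega$, $\gamma=\omega^{-4}$, and $K=\omega^5$. The notation $O(\cdot)$ hides only absolute constants.

\section{Facility Location Relative to a Base}\label{sec:base}

Imagine that one facility already stands at the origin. We define a rule that proposes a second facility $[a,b]$ to its right. An agent at $v\ge0$ gains $\min(a,2v-b)_+$ from this facility.

Let $x\in\R^n$, not necessarily sorted. Let $w(v)=\min(4v,1/v)$ for $v>0$; this function increases up to $w(1/2)=2$ and then decreases. For $t>0$ define
\begin{align*}
N(t)&=|\{i\mid x_i\ge t\}|, & \Lambda(t)&=\textstyle\sum_{x_i<t/2}|x_i|,\\
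P(t)&=\kappa\Lambda(t)/N(t/2), & A(t)&=\min(t,\;2t-P(t)),\\
W(t)&=\textstyle\sum_{0<x_i<t}w(x_i/t), & V(t)&=\textstyle\sup_{0<\theta\le t}\bigl(A(\theta)-(t/2-\theta)_+\bigr)_+,
\end{align*}
where $P(t)=\infty$ if $N(t/2)=0$, and $V(0)=0$. Also define
\[
F(t)=\sum_{x_i\ge t}\bigl(2t+\omega(x_i-t)\bigr)-\sum_{0<x_i<t}\min(2x_i,t).
\]
Call $t$ \emph{admissible} if $N(t)\ge1$, $A(t)>0$, and $\omega W(t)\le N(t)$. The rule outputs $[a,b]$, where
\begin{align*}
a&=\max\bigl(\{0\}\cup\{A(t)\mid t\text{ is admissible}\}\bigr),\\
p&=\max\bigl(\{0\}\cup\{t>0\mid N(t)\ge1,\ F(t)\ge0\}\bigr),\\
b&=2p-\max(a,V(p)).
\end{align*}
Informally, $P(t)$ is a price set by the agents who would not use a facility near $t$. The value $a$ is the largest gain on offer, and $p$ is a weighted quantile. The term $V$ ignores admissibility, which prevents an agent just to the left of the facility from decreasing $b$.

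Both maxima exist. Indeed, $N$, $A$, $W$, and $F$ are left-continuous, and passing from a right limit at $t$ to the value at $t$ cannot decrease $N$ or $A$ and cannot increase $W$. If $a>0$, we call an admissible $t$ with $A(t)=a$ an \emph{anchor}.

We use three monotonicity properties. First, $F$ is nonincreasing, since each agent's term is. Second, $2t-A(t)=\max(t,P(t))$ is nondecreasing. Third, $2t-V(t)$ is nondecreasing: when $t$ grows to $t'$, the old terms of the supremum do not grow, and a new term is at most $A(t)+2(t'-t)$.

\begin{lemma}\label{lem:adm}
Let $t$ be admissible and let $N=N(t)$. Then:
\begin{enumerate}
\item[(i)] $\sum_{x_i<t}|x_i|\le 2tN/\omega$;
\item[(ii)] for $\theta\in[t/4,t]$ we have $\omega\sum_{0<x_i<t}w(x_i/\theta)\le N(1+\theta/t)/2$, so $\theta$ is admissible if $A(\theta)>0$;
\item[(iii)] $t\le p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $w\ge1$ on $[1/2,1]$, at most $W(t)\le N/\omega$ agents lie in $[t/2,t)$. Thus $N(t/2)\le2N$, and $A(t)>0$ gives $\Lambda(t)\le tN/(50\omega)$. Part (i) follows.

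For (ii), let $\nu=t/\theta\in[1,4]$, and let $W_0\le4\Lambda(t)/t\le N/(10\omega)$ be the part of $W(t)$ due to agents below $t/2$. Replacing $t$ by $\theta$ multiplies their weights by at most $\nu$, and the other weights by at most $1/\nu$. So the sum is at most $W(t)/\nu+(\nu-1/\nu)W_0\le W(t)/\nu+5(1-1/\nu)W_0$, which gives (ii).

For (iii), note that $\min(2x_i,t)\le t\,w(x_i/t)$ for $0<x_i<t$. Hence $F(t)\ge2tN-tW(t)\ge0$.
\end{proof}

\begin{lemma}\label{lem:anchor}
We have $0\le a\le p\le b\le2p$. If $t$ is an anchor, then $b\ge2t-a$.
\end{lemma}
\begin{proof}
The first claim follows from $A(\theta)\le\theta$ and Lemma~\ref{lem:adm}(iii). A positive term of $V(t)$ requires $\theta>t/4$ and $A(\theta)>0$, so this $\theta$ is admissible. Thus $V(t)\le a$, and $V(p)\le a+2(p-t)$.
\end{proof}

The next lemma shows that the rule finds a dominant cluster.

\begin{lemma}\label{lem:dominant}
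Let $y>0$, let $S$ be a set of $s\ge1$ agents, and suppose that $E=\sum_{i\in S}|x_i-y|+\sum_{i\notin S}|x_i|$ is at most $\omega^{-3}sy$. Let $v$ be the $\lceil3s/4\rceil$-th smallest coordinate in $S$, and let $u=8\omega E/s$. Then $y-u\le a\le b\le v\le y+u$.
\end{lemma}
\begin{proof}
We have $u\le y/100$. All but at most $s/(8\omega)$ members of $S$ lie in $Y=[y-u,y+u]$, so $v\in Y$. For $t\in Y$ we have $\Lambda(t)\le2E$ and $N(t/2)\ge s/2$. Hence $P(t)\le4\kappa E/s\le t$ and $A(t)=t$. At $t=y-u$ we have $W(t)\le s/(4\omega)+4E/t\le s/(2\omega)$ and $N(t)\ge s/2$. This $t$ is admissible, so $a\ge y-u$.

Now let $v<t<1.1y$. At least $0.7s$ members lie in $[y-u,v]$, and each contributes $-t$ to $F(t)$. Also $N(t)\le s/4+E/t$ and $\sum_i(x_i-t)_+\le E+su\le9\omega E$. Thus $F(t)\le-0.2ts+10\omega^2E<0$, and $p\le v$. Since $p\ge a$, we have $p\in Y$. Hence $V(p)=p$ and $b=p$.
\end{proof}

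Conversely, a proposed facility of small height covers an optimal site.

\begin{lemma}\label{lem:cover}
Suppose that $a>0$, that $b-a\le a/\omega$, and that at least $n/100$ coordinates of $x$ are nonpositive. Then every optimal two-facility solution for $x$ on the line has a site in $[a,b]$.
\end{lemma}
\begin{proof}
Let $t$ be an anchor, let $N=N(t)$, and let $N_>$ count the agents beyond $p$. Then $a\le t\le p\le b\le(1+1/\omega)t$. The maximality of $p$ and Lemma~\ref{lem:adm}(i) give
\[
2pN_>+\omega\sum_i(x_i-p)_+\le\sum_{0<x_i\le p}\min(2x_i,p)\le p(N-N_>)+4tN/\omega.
\]
So $N_>\le0.34N$ and $\sum_i(x_i-p)_+\le2tN/\omega$. It follows that the sites $0$ and $t$ cost at most $5tN/\omega$.

By Lemma~\ref{lem:adm}(i), at most $20N/\omega$ agents below $t$ have $|x_i|>t/10$. Hence $[-t/10,0]$ contains at least $N/200$ agents, while $[t,p]$ contains at least $0.66N$. An optimal solution therefore has a site within $t/10$ of each of these intervals. Its right site serves all $N$ agents at or beyond $t$, and at most $20N/\omega$ others. That site is a median of the agents it serves, and a strict majority of them lie in $[t,p]$.
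\end{proof}

The following lemma is proved in Appendix~\ref{app:lip}.

\begin{lemma}\label{lem:lipbase}
The values $a$ and $b$ are $O(1)$-Lipschitz functions of $x$ in the $\ell_1$ norm.
\end{lemma}

\section{Facility Location in $\R^2$}

\subsection{Mechanism $\Ms$}

For $n<200$, mechanism $\Ms$ is the mechanism of Fact~\ref{fact:extremes}. From now on let $n\ge200$. Fix a profile $\pi$, write $C=C(\pi)$ and $r=\lceil n/10\rceil$, and let $Q(u)=\pi_{\lceil un\rceil}$ for $0<u\le1$. Define
\begin{gather*}
z_1=100\int_{0.01}^{0.02}Q,\qquad q_1=\pi_r,\qquad q_2=\pi_{n+1-r},\qquad z_2=100\int_{0.98}^{0.99}Q,\\
\Delta=z_2-z_1,\qquad \Gamma=\int_{0.03}^{0.5}\bigl(Q(1-u)-Q(u)\bigr)\,du,\\
D_1=\sum_{i\le r}|\pi_i-z_1|,\qquad D_2=\sum_{i>n-r}|\pi_i-z_2|.
\end{gather*}
Note that $z_1\le q_1\le q_2\le z_2$ and $\Gamma\le\Delta/2$.

We form three candidate facilities. The first is $I_0=[q_1,q_2]$. Next, let $[a,b]$ be the output of the rule of Section~\ref{sec:base} on the vector $(\pi_i-z_1)_i$, and put
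\[
I_2=[a_2,b_2]=[\max(q_1,z_1+a),\;\max(q_2,z_1+b)].
\]
Finally, $I_1=[a_1,b_1]$ is defined by the mirror-image construction with base $z_2$. Thus $a_1\le q_1$ and $b_1\le q_2$.

It remains to reduce three candidates to two. Call $\pi$ \emph{split} if $C<n\Gamma$, and let
\begin{align*}
e&=K(\gamma\Delta-C/n)_++K(C/n-\Gamma+\Delta/100)_+,\\
g&=\min(n\Gamma-C,\;2\gamma n\Delta-C)_+,\qquad H=KC/n.
\end{align*}
If $\pi$ is split, we cap the inner reach of the candidates by setting $\hat a_2=\min(a_2,q_1+e)$ and $\hat b_1=\max(b_1,q_2-e)$. Otherwise $\hat a_2=a_2$ and $\hat b_1=b_1$. In both cases we set
\begin{align*}
\hat b_2&=\min\bigl(b_2,\;q_2+Kg+K(D_2-D_1)_+\bigr),\\
\hat a_1&=\max\bigl(a_1,\;q_1-Kg-K(D_1-D_2)_+\bigr).
\end{align*}
These last two definitions pull a useless candidate back to $I_0$ in a continuous way. Mechanism $\Ms$ outputs
\[
[\hat a_1-H,\;\hat b_1+H]\quad\text{and}\quad[\hat a_2-H,\;\hat b_2+H].
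\]
The construction commutes with reflection, so each statement below has a mirror image, which we use freely.

For the analysis, fix an optimal solution $\sigma$ with sites $y_1\le y_2$ on the line, serving the first $s_1$ and the last $s_2$ agents. Averaging over the relevant ranks gives
\begin{equation}\label{eq:base}
s_\ell\ge0.03n\quad\Longrightarrow\quad|z_\ell-y_\ell|\le100\,C/n\qquad(\ell=1,2).
\end{equation}

\begin{lemma}\label{lem:split}
Suppose that $\pi$ is split. Then:
\begin{enumerate}
\item[(i)] $Q(0.995)-Q(0.005)=O(\Delta)$ and $a_2-q_1\le400\Delta$;
\item[(ii)] if $\hat a_2<a_2$, then $\Delta=O(C/n)$;
\item[(iii)] if $C<2\gamma n\Delta$, then $b_2=q_2$ or $a_1=q_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
If some $s_\ell$ were less than $0.03n$, one site $y$ would serve all quantiles in $[0.03,0.97]$. Then $C/n\ge\int_{0.03}^{0.97}|Q-y|\ge\Gamma$, which is false. So \eqref{eq:base} applies on both sides. Also $C<n\Delta/2$.

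(i) The first claim follows from $Q(0.005)\ge y_1-200C/n$ and $Q(0.995)\le y_2+200C/n$. For the second, suppose that some $t>400\Delta$ is admissible for $(\pi_i-z_1)_i$. Since $y_2-z_1\le51\Delta$, we have $tN(t)/2\le C$, and so $tN(t)<n\Delta$ and $N(t)<n/400$. At least $n/100$ agents lie at or beyond $z_2$. Hence at least $n/200$ shifted coordinates lie in $[\Delta,t)$. Lemma~\ref{lem:adm}(i) now gives $n\Delta/200\le2n\Delta/\omega$, a contradiction. Thus $a\le400\Delta$.

(ii) Here $K(\gamma\Delta-C/n)\le e<400\Delta$, so $C/n\ge\gamma\Delta/2$.

(iii) By symmetry assume $s_2\ge n/2$. Apply Lemma~\ref{lem:dominant} to $(\pi_i-z_1)_i$ and the last $s_2$ agents, with $y=y_2-z_1$. By \eqref{eq:base}, $y\ge\Delta/2$ and $E\le101C\le808\gamma s_2y$, so the lemma applies. It shows that $z_1+b$ is at most the position of rank $s_1+\lceil3s_2/4\rceil\le7n/8+1\le n+1-r$. Thus $b_2=q_2$.
\end{proof}

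\begin{lemma}\label{lem:retract}
If $\hat a_2>q_1$, then $\hat b_2=b_2$.
\end{lemma}
\begin{proof}
We have $a>q_1-z_1\ge0$ and $b_2-q_2\le b\le2p\le2(\Delta+D_2)$. Let $D=D_1+D_2$.

Case 1: $D\ge n\Delta/200$. An anchor $t$ exceeds $q_1-z_1$, so Lemma~\ref{lem:adm}(i) gives
\[
D_1\le2tN(t)/\omega\le2(n\Delta+D_2)/\omega\le D/3.
\]
Thus $K(D_2-D_1)\ge KD/3\ge2(\Delta+D_2)$.

Case 2: $D<n\Delta/200$. We first show that $C/n<\Gamma-\Delta/100$. Let $m$ be a median of $\pi$, so that $\Gamma=\int_{0.03}^{0.97}|Q-m|$. By symmetry assume $m\le(z_1+z_2)/2$. Serving the last $r$ agents from $z_2$ and the rest from $m$ gives
\begin{align*}
C/n&\le\Gamma+\int_0^{0.03}|Q-m|-\int_{1-r/n}^{0.97}|Q-m|+D_2/n\\
&\le\Gamma+0.03(m-z_1)-0.07(z_2-m)+2D/n<\Gamma-\Delta/100.
\end{align*}
So $\pi$ is split and the second term of $e$ vanishes. Now $\hat a_2>q_1$ forces $e>0$, that is, $C<\gamma n\Delta$. Hence $g\ge\gamma n\Delta$, and $Kg\ge\omega n\Delta\ge2(\Delta+D_2)$.
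\end{proof}

Lemma~\ref{lem:retract} implies $\hat a_2\le\hat b_2$, and likewise $\hat a_1\le\hat b_1$. Since $\hat a_1\le q_1\le\hat a_2$ and $\hat b_1\le q_2\le\hat b_2$, the output is a pair of facilities in lexicographic order. Define
\begin{gather*}
\rho_\ell(x)=\min\bigl(d(x,I_0),d(x,I_\ell)\bigr)\qquad(\ell=1,2),\\
\hat\rho_1(x)=\max(\rho_1(x),\;\hat b_1-x),\qquad\hat\rho_2(x)=\max(\rho_2(x),\;x-\hat a_2).
\end{gather*}

\begin{lemma}\label{lem:formula}
For all real $x$, we have $d(x,\Ms(\pi))=H+\min(\hat\rho_1(x),\hat\rho_2(x))$.
\end{lemma}
\begin{proof}
We have $\hat b_2=q_2$ or $\hat a_1=q_1$. This is immediate if $g=0$, and follows from Lemma~\ref{lem:split}(iii) if $g>0$. So one of the intervals $[\hat a_\ell,\hat b_\ell]$ is contained in $I_0$, and adding $I_0$ as a third facility changes no distance. By Lemma~\ref{lem:retract}, either $[\hat a_2,\hat b_2]=[\hat a_2,b_2]$, or both intervals contain $I_0$. In either case,
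\[
\min\bigl(d(x,I_0),d(x,[\hat a_2,\hat b_2])\bigr)=\min\bigl(d(x,I_0),d(x,[\hat a_2,b_2])\bigr)=\hat\rho_2(x).
\]
The left side is symmetric, and the lift adds $H$ to all distances.
\end{proof}

\subsection{Approximation Ratio}

\begin{lemma}\label{lem:approx}
Mechanism $\Ms$ is $O(1)$-approximate.
\end{lemma}
\begin{proof}
We have $\rho_2(x)\ge x-a_2$. So by Lemma~\ref{lem:split}(i) and (ii), $\hat\rho_2\le\rho_2+O(C/n)$. Also $nH=O(C)$, and each $\rho_\ell$ is $1$-Lipschitz in $x$. By symmetry it suffices to show that $\rho_2(y_2)=O(C/s_2)$ when $s_2\ge1$.

The last $r$ agents lie at or beyond $q_2$, so $q_2\le y_2+10C/n$. If $s_1<0.03n$, then $y_2$ serves at least $0.07n$ agents at or below $q_1$. Hence $y_2-q_1\le15C/n$ and $d(y_2,I_0)=O(C/n)$.

Otherwise \eqref{eq:base} holds for $\ell=1$. Let $y=y_2-z_1$. If $y>0$ and $101C\le\omega^{-3}s_2y$, then Lemma~\ref{lem:dominant} applies to the last $s_2$ agents and gives $d(y_2,I_2)=O(C/s_2)$. If not, then $y_2-q_1\le y\le101\omega^3C/s_2$, and $d(y_2,I_0)=O(C/s_2)$.
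\end{proof}

\subsection{Strategyproofness}

We first show that an agent who is served well is close to an optimal site. This limits her influence on $H$.

\begin{lemma}\label{lem:near}
For all real $x$, we have $d(x,\sigma)=O(d(x,\Ms(\pi)))$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:formula} and symmetry, it suffices to prove $d(x,\sigma)=O(d(x,I)+C/n)$ for $I=I_0$ and $I=I_2$. An interval that contains $\Omega(n)$ agents is within $O(C/n)$ of an optimal site. This settles $I_0$, and also $I_2$ when $a_2=q_1$, because then $I_2\supseteq I_0$.

So let $a_2=z_1+a>q_1$. If $b-a\le a/\omega$, then $I_2$ contains an optimal site by Lemma~\ref{lem:cover}. Otherwise $d(x,I_2)\ge(b-a)/2>a/(2\omega)$. Then every point of $[z_1,q_1]$ is within $d(x,I_2)+a=O(d(x,I_2))$ of $x$, and this interval contains at least $0.08n$ agents.
\end{proof}

For the rest of this subsection, agent $j$ is located at $\xi$ in $\pi$ and misreports to produce $\pi'$. Primes denote quantities computed from $\pi'$. Let $J=[z_1+a,z_1+b]$. The next lemma is the core of the analysis. Its proof shows that the agent gains nothing when the base $z_1$ stays fixed, and that moving the base does not help her much.

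\begin{lemma}\label{lem:key}
If $d(\xi,J')<\xi-q_1'$, then
\[
\min(\xi-z_1,\;d(\xi,J))\le d(\xi,J')+O(C'/n^2).
\]
\end{lemma}
\begin{proof}
Let $x$ and $x'$ list the two profiles relative to $z_1$ and $z_1'$, with each agent keeping the same index. Put $\delta=z_1-z_1'$ and $\zeta=\xi-z_1'$. Then $x_i=x_i'-\delta$ for $i\ne j$, and $x_j=\zeta-\delta$. The hypothesis says that
\[
u:=\min(a',2\zeta-b')>q_1'-z_1'\ge0.
\]
Let $t$ be an anchor of $x'$. Then $t>q_1'-z_1'$ and $\zeta>b'/2\ge p'/2\ge t/2$. We show that $0\le\delta=O(C'/n^2)$ and that
\begin{equation}\label{eq:goal}
\min(a,2x_j-b)_+\ge u-O(\delta).
\end{equation}
This suffices, since $d(\xi,J')=\zeta-u$ and $\min(\xi-z_1,d(\xi,J))=x_j-\min(a,2x_j-b)_+$.

\emph{Step 1: the base moves little.}
At least $n/10$ coordinates of $x'$ are below $t$. By Lemma~\ref{lem:adm}(i), at most $16n/\omega$ of them are at least $t/8$. Hence $Q'(0.09)-z_1'<t/8$. If $x_j'\ge t/8$, then the lowest $0.09n$ reports are the same in both profiles and $\delta=0$. Otherwise $x_j'<t/8<\zeta$, and $Q'(v)\le Q(v)\le Q'(v+1/n)$ for $v\le0.02$. In both cases $0\le\delta\le100h/n$, where $h=Q'(0.03)-Q'(0.01)$.

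Consider three groups in $\pi'$: the agents of rank at most $\lceil0.01n\rceil$, those of ranks $\lceil0.03n\rceil$ to $\lceil0.09n\rceil$, and the $N'(t)$ agents with $x_i'\ge t$. The first two groups lie on opposite sides of $z_1'$, and each has at least $n/100$ members. Therefore
\[
nh/100\le\Lambda'(t/4)\le2tN'(t)/\omega.
\]
The gaps between consecutive groups are at least $h$ and $7t/8$, and $h\le200t/\omega$. With only two sites, either one of the first two groups has no site within $h/2$, or the third has no site within $t/2$. Thus $C'\ge\min(nh/200,\;tN'(t)/2)=nh/200$. We conclude that
\begin{equation}\label{eq:delta}
\delta=O(C'/n^2),\qquad n\delta\le10^4\Lambda'(t/4)/n\le t/50.
\end{equation}

\emph{Step 2: if $t/4\le\theta\le2\zeta$ and $A'(\theta)>0$, then $A(\theta-2\delta)\ge A'(\theta)-O(\delta)$.}
For $i\ne j$, we have $x_i<(\theta-2\delta)/2$ exactly when $x_i'<\theta/2$. Moreover $x_j\ge(\theta-2\delta)/2$. If $\delta=0$, it follows that $P(\theta)\le P'(\theta)$, and we are done.

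If $\delta>0$, then $x_j'<\theta/2$. With $k=N'(\theta/2)$ we obtain
\[
P(\theta-2\delta)\le\frac{\kappa\Lambda'(\theta)+\kappa n\delta}{k+1}\le\max(\theta,P'(\theta))+\frac{\kappa n\delta-\theta}{k+1}.
\]
By \eqref{eq:delta} and $A'(\theta)>0$, we have $\kappa n\delta\le10^4\kappa\Lambda'(\theta)/n\le2\cdot10^4\,\theta k/n$. So if the last fraction in the display is positive, then $k\ge n/(2\cdot10^4)$ and the fraction is $O(\delta)$. The claim follows because $A'(\theta)=2\theta-\max(\theta,P'(\theta))$.

\emph{Step 3: for $\theta=\min(t,\zeta)$, we have $A'(\theta)\ge u$ and $a\ge A'(\theta)-O(\delta)$.}
If $\theta=t$, then $A'(\theta)=a'\ge u$. If $\theta=\zeta$, then monotonicity and Lemma~\ref{lem:anchor} give $2\zeta-A'(\zeta)\le2t-a'\le b'$, so again $A'(\theta)\ge u$. By Lemma~\ref{lem:adm}(ii), $\theta$ is admissible for $x'$.

Since $x_j\ge\theta-2\delta$, we have $N(\theta-2\delta)\ge N'(\theta)$. For $i\ne j$,
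\[
\frac{x_i}{\theta-2\delta}-\frac12=\frac{x_i'-\theta/2}{\theta-2\delta},
\]
so the argument of $w$ moves away from its peak. Hence $W(\theta-2\delta)\le W'(\theta)$. Thus $\theta-2\delta$ is admissible for $x$ unless $A(\theta-2\delta)\le0$. Either way $a\ge A(\theta-2\delta)$, and Step 2 applies.

\emph{Step 4: we may assume $p\le\max(p',x_j)$.}
If $u\le2\delta$, then \eqref{eq:goal} is trivial. Otherwise $2x_j>b'\ge p'$. Take any $\theta$ with $\max(p',x_j)<\theta<2x_j$. Then $F'(\theta)<0$. Agent $j$ contributes $-\theta$ to $F(\theta)$, the least that any agent can contribute. If $\delta=0$, this gives $F(\theta)<0$. If $\delta>0$, her contribution to $F'(\theta)$ is at least $-t/4\ge-\theta/4$, and every other contribution grows by at most $2\delta$. By \eqref{eq:delta}, $F(\theta)\le F'(\theta)-3\theta/4+\theta/25<0$. Hence $p<\theta$ for all such $\theta$.

\emph{Step 5: conclusion.}
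Step 3 gives $a\ge u-O(\delta)$. If $p\le x_j$, then $2x_j-b\ge a$, and \eqref{eq:goal} follows. Otherwise $p\le p'$, and monotonicity gives $b\le2p'-\max(a,V(p'))$.

A positive term of $V'(p')$ has $t/4\le p'/4<\theta\le p'<2\zeta$. So Step 2 yields $V(p')\ge V'(p')-O(\delta)$. If $t\ge p'/2$, then $a'\le V'(p')$. If $t<p'/2$, then $t<\zeta$, and Step 3 yields $a\ge a'-O(\delta)$. In both cases
\[
\max(a,V(p'))\ge\max(a',V'(p'))-O(\delta).
\]
Thus $b\le b'+O(\delta)$ and $2x_j-b\ge u-O(\delta)$, which proves \eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{lem:sp}
Mechanism $\Ms$ is $(1+O(1/n))$-strategyproof.
\end{lemma}
\begin{proof}
Let $c=d(\xi,\Ms(\pi'))$, so that $c\ge H'=KC'/n$. By Lemma~\ref{lem:near} applied to $\pi'$, we have $C\le C'+d(\xi,\sigma')\le C'+O(c)$. Hence
\begin{equation}\label{eq:H}
H\le H'+O(c/n),\qquad C/n=O(c).
\end{equation}
Expanding the definition of $\rho_2$, and using $\rho_2\ge0$, we obtain
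\[
\rho_2(\xi)=\max\bigl\{(q_2-\xi)_+,\;\min\bigl((\xi-q_1)_+,\,d(\xi,J)\bigr)\bigr\}.
\]
If $d(\xi,J')\ge\xi-q_1'$, then $\rho_2(\xi)\le\rho_2'(\xi)$ by Fact~\ref{fact:order}. Otherwise we combine Fact~\ref{fact:order} with Lemma~\ref{lem:key} and $z_1\le q_1$. In both cases,
\begin{equation}\label{eq:rho}
\rho_2(\xi)\le\rho_2'(\xi)+O(c/n).
\end{equation}

By Lemma~\ref{lem:formula} and symmetry, it suffices to prove
\begin{equation}\label{eq:final}
H+\hat\rho_2(\xi)\le H'+\hat\rho_2'(\xi)+O(c/n).
\end{equation}
If $\hat\rho_2(\xi)=\rho_2(\xi)$, this follows from \eqref{eq:H} and \eqref{eq:rho}. Otherwise $\pi$ is split, $\hat a_2=q_1+e<a_2$, and $\hat\rho_2(\xi)=\xi-q_1-e>0$. Lemma~\ref{lem:split} and \eqref{eq:H} then give $Q(0.995)-Q(0.005)=O(c)$.

By Fact~\ref{fact:order}, the lie shifts each quantile by at most one rank. It therefore changes $\Delta$ and $\Gamma$ by $O(c/n)$. For fixed $\Delta$ and $\Gamma$, the quantity $e$ is a $1$-Lipschitz function of $H$. So $e'\le e+|H-H'|+O(c/n)$, and \eqref{eq:H} gives $H-e\le H'-e'+O(c/n)$. Hence
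\[
H+\hat\rho_2(\xi)\le H'+(\xi-q_1-e')+O(c/n).
\]

Suppose that $\pi'$ is split. Since $\xi>q_1$, Fact~\ref{fact:order} gives $q_1'\le q_1$. So $\xi-q_1-e'\le\xi-\hat a_2'\le\hat\rho_2'(\xi)$, and \eqref{eq:final} holds.

Suppose that $\pi'$ is not split. Then $e'\ge K\Delta'/100\ge400\Delta'\ge a_2-q_1-O(c/n)$ by Lemma~\ref{lem:split}(i). So $\xi-q_1-e'\le\xi-a_2+O(c/n)\le\rho_2(\xi)+O(c/n)$, and \eqref{eq:final} follows from \eqref{eq:rho}.
\end{proof}

\subsection{Lipschitz Continuity}

\begin{lemma}\label{lem:lip}
Mechanism $\Ms$ is $O(1)$-Lipschitz.
\end{lemma}
\begin{proof}
Each $z_\ell$ is $(100/n)$-Lipschitz. Hence $n\Delta$, $n\Gamma$, $C$, $q_\ell$, $D_\ell$, and the vectors $(\pi_i-z_\ell)_i$ are $O(1)$-Lipschitz. By Lemma~\ref{lem:lipbase}, so are $a_\ell$, $b_\ell$, $e$, $g$, $H$, $\hat a_1$, and $\hat b_2$.

The difference $a_2-\hat a_2$ equals $(a_2-q_1-e)_+$ on the relatively open set of split profiles, and is zero elsewhere. On the boundary of this set, $a_2-q_1\le400\Delta$ by Lemma~\ref{lem:split}(i) and continuity, while $e\ge K\Delta/100$. So the two expressions agree there. Since the set of $n$-profiles is convex, $\hat a_2$ is $O(1)$-Lipschitz, and so is $\hat b_1$. The coordinates of the facilities are half-sums and half-differences of their endpoints.
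\end{proof}

\begin{theorem}\label{thm:upper}
Mechanism $\Ms$ is $O(1)$-approximate, $(1+O(1/n))$-strategyproof, and $O(1)$-Lipschitz.
\end{theorem}
\begin{proof}
For $n\ge200$, combine Lemmas~\ref{lem:approx}, \ref{lem:sp}, and~\ref{lem:lip}. For $n<200$, use Fact~\ref{fact:extremes}.
\end{proof}

\begin{corollary}
For each $\eps\in(0,1]$, there is a mechanism that is $O(1/\eps)$-approximate, $(1+\eps)$-strategyproof, and $O(1)$-Lipschitz for all $n$.
\end{corollary}
\begin{proof}
Use $\Ms$ when $n$ exceeds a suitable constant multiple of $1/\eps$, and Fact~\ref{fact:extremes} otherwise.
\end{proof}

\section{A Matching Lower Bound}

Fix an integer $\alpha\ge1$, and let
\[
\beta=10^4\alpha^3,\qquad m_0=\lceil20\alpha\log_2(20\alpha)\rceil+1\le100\alpha^2,\qquad B=\beta^{m_0}.
\]
Throughout this section, let $n\ge B^3$, and assume for a contradiction that $M$ is $\alpha$-approximate and $(1+\eps)$-strategyproof on $n$-profiles, where $\eps=1/(B^3n)$.

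Let $n_1=\lfloor n/(10\alpha)\rfloor$ and $n_{j+1}=\min(n_j+\lfloor n_j/(10\alpha)\rfloor,\;n-n_1)$. Let $m$ be the first index with $n_m=n-n_1$. We have $n_1\ge n/(20\alpha)$, and until the limit is reached the sequence grows by a factor of at least $1+1/(20\alpha)$. Hence $m\le m_0$.

\emph{Group $0$} consists of $n_1$ agents at $0$. For $1\le j<m$, \emph{group $j$} consists of $n_{j+1}-n_j$ agents at $10j$. For $1\le t\le m$, \emph{outlier $t$} is one agent at $-n\beta^t$. Every profile below consists of some outliers together with agents at integers in $[0,B]$. It therefore has $\ell_1$ norm at most $3nB$, and at most $2B$ distinct locations.

We begin with a quantitative form of the partial group strategyproofness argument used by Lu et al.~\cite{Lu}.

\begin{lemma}\label{lem:move}
Let $\iota=1/(10B)$.
\begin{enumerate}
\item[(i)] If $\pi'$ arises from $\pi$ by moving some agents located at $x$, then $d(x,M(\pi))\le d(x,M(\pi'))+\iota$.
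\item[(ii)] If $x$ is occupied in $\pi$, and $\pi'$ arises by moving all agents between $x$ and $y$ (inclusive) to $y$, then $d(x,M(\pi))\le|x-y|+d(y,M(\pi'))+1/5$.
\end{enumerate}
\end{lemma}
\begin{proof}
Moving $k$ agents one at a time gives $d(x,M(\pi'))\ge(1-\eps k)\,d(x,M(\pi))$. Also $k\,d(x,M(\pi))\le\alpha C(\pi)\le3\alpha nB$, and $3\alpha nB\eps\le\iota$. This proves (i). For (ii), repeatedly move all agents at the current location to the next occupied location toward $y$, and finally to $y$. Apply (i) and the triangle inequality at each of the at most $2B$ steps.
\end{proof}

\begin{lemma}\label{lem:far}
Let $\pi_1=-L$, $\pi_n=\theta\ge1$, and $E=\sum_{i>1}|\pi_i|$. If $L>(\alpha+4)E$, then both facilities $[a,b]$ of $M(\pi)$ satisfy $b\le\theta+1/5$.
\end{lemma}
\begin{proof}
Moving all agents but the first to $\theta$ gives a profile of optimal cost zero. By Lemma~\ref{lem:move}(ii), some facility is within $\theta-\pi_2+1/5$ of $\pi_2$. It has $b\le\theta+1/5$ and $a\ge2\pi_2-\theta-1/5\ge-4E$. Since $C(\pi)\le E$, the facility serving the first agent has $b\le-L+\alpha E<-4E$. So it is the other facility.
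\end{proof}

For a multiset $X$ of integer locations and an integer $\theta\ge0$, let $X^\theta$ be the profile obtained by replacing each $x\in X$ with $\min(x,\theta)$ and adding $n-|X|$ agents at $\theta$. Let $u_X(\theta)=\theta-d(\theta,M(X^\theta))$. The next lemma says that when $u_X$ rises, some facility must overshoot the agents at $\theta$.

\begin{lemma}\label{lem:sweep}
Let $1\le\theta_0<Y\le B$ be integers with $u_X(\theta_0)<\theta_0-3$ and $u_X(Y)\ge\theta_0-2$. Then for some integer $\theta\in(\theta_0,Y]$, a facility $[a,b]$ of $M(X^\theta)$ satisfies $b>2\theta-\theta_0-1/5\ge\theta+4/5$.
\end{lemma}
\begin{proof}
Up to the first integer after $\theta_0$ at which $u_X$ reaches $\theta_0-2$, it rises by more than $1$ in at most $B$ steps. So some $\theta$ has $u_X(\theta)-u_X(\theta-1)>\iota$ and $u_X(\theta-1)<\theta_0-2$. The facility $[a,b]$ serving $\theta$ in $M(X^\theta)$ has $a\ge u_X(\theta)$. The profile $X^\theta$ arises from $X^{\theta-1}$ by moving agents located at $\theta-1$. Thus
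\[
\theta-1-u_X(\theta-1)\le\max(\theta-1-a,\;b-\theta+1)+\iota.
\]
The first term of the maximum is too small to satisfy this inequality. Hence $b\ge2\theta-2-u_X(\theta-1)-\iota>2\theta-\theta_0-\iota$.
\end{proof}

Let $X_{t,j}$ consist of outliers $1,\dots,t$ and groups $0,\dots,j-1$. Call the pair $(t,j)$ \emph{good} if $u_{X_{t,j}}(10j)\ge10j-3$.

\begin{lemma}\label{lem:start}
The pair $(m,1)$ is good.
\end{lemma}
\begin{proof}
Let $X=X_{m,1}$ and $Y=16\alpha\beta^{m-1}$. Placing sites at outlier $m$ and at $Y$ gives $C(X^Y)\le2n\beta^{m-1}+(n_1+m)Y\le nY/(4\alpha)$. At least $n/2$ agents are at $Y$, so $u_X(Y)\ge Y/2\ge8$. If the pair is not good, Lemma~\ref{lem:sweep} with $\theta_0=10$ yields some $\theta\le Y$ and a facility with $b>\theta+4/5$. But Lemma~\ref{lem:far} applies to $X^\theta$, since $E\le18\alpha n\beta^{m-1}$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:step}
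Let $1\le t<m$ and $1\le j<m$. If $(t+1,j)$ is good, then so is $(t,j+1)$.
\end{lemma}
\begin{proof}
Suppose not. Let $v=10j$, let $\theta_0=v+10\le1000\alpha^2$, and let $Y=100\alpha^2\beta^t\le B$. Let $X$ be $X_{t,j+1}$ together with one agent at each integer in $[\theta_0,Y]$. Since $X^{\theta_0}=X_{t,j+1}^{\theta_0}$, we have $u_X(\theta_0)<\theta_0-3$.

Placing sites at $0$ and $Y$ gives $C(X^Y)\le2n\beta^t+n\theta_0+B^2\le4n\beta^t$. At least $n_1-2B\ge n/(20\alpha)$ agents are at $Y$. Hence $u_X(Y)\ge Y-80\alpha^2\beta^t\ge\theta_0$. By Lemma~\ref{lem:sweep}, there is a profile $\pi=X^\theta$ for which $M(\pi)$ has a facility $I$ with right endpoint greater than $2\theta-\theta_0-1/5$. If $\theta\le v+20$, then $E\le1012\alpha^2n\beta^{t-1}$ in Lemma~\ref{lem:far}, and that lemma rules out $I$. So $\theta>v+20$.

Let $x=\lceil(v+\theta)/2\rceil$. Then $\theta_0<x<\theta$, so $\pi$ has an agent at $x$. Let her report the position of outlier $t+1$, producing $\pi'$. Lemma~\ref{lem:far} applies to $\pi'$, since $E\le102\alpha^2n\beta^t$. So both facilities of $M(\pi')$ have right endpoint at most $\theta+1/5$. Moving all agents of $\pi'$ in $[v,\theta]$ to $v$ gives $X_{t+1,j}^{v}$. As $(t+1,j)$ is good, Lemma~\ref{lem:move}(ii) shows that some facility of $M(\pi')$ has left endpoint at least $v-16/5$. Therefore $d(x,M(\pi'))\le x-v+16/5$, and so
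\[
d(x,M(\pi))\le x-v+4.
\]
Since $2x<2\theta-19$, we have $d(x,I)>2\theta-\theta_0-1/5-x>x-v+4$. Hence the other facility of $M(\pi)$ has left endpoint at least $v-4$. Both facilities now have right endpoint at least $v-4$, so outlier $t$ pays at least $n\beta^t+v-4$ in $\pi$.

On the other hand, move all agents of $\pi$ below $v-10$ to $v-10$. The resulting profile has at least $n_j$ agents at $v-10$. Placing sites at $v-10$ and $\theta$ costs at most $10(n_{j+1}-n_j)+B^2\le2n_j/\alpha$. So an agent at $v-10$ pays at most $2$ there. By Lemma~\ref{lem:move}(ii), outlier $t$ pays at most $n\beta^t+v-8+1/5$ in $\pi$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:end}
The pair $(1,m)$ is not good.
\end{lemma}
\begin{proof}
Let $v=10m$ and $\pi=X_{1,m}^v$. If the pair is good, some facility of $M(\pi)$ has left endpoint at least $v-3$. Move all agents in $[0,v-10]$ to $v-10$. The resulting profile has at least $n/2$ agents there and optimal cost at most $10n_1\le n/\alpha$. By Lemma~\ref{lem:move}(ii), $d(0,M(\pi))\le v-8+1/5$. So the other facility is within $v$ of the origin. The outlier then pays at least $n\beta-v>\alpha nv\ge\alpha C(\pi)$, a contradiction.
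\end{proof}

\begin{theorem}\label{thm:lower}
For every integer $\alpha\ge1$ there is a number $B=2^{O(\alpha\log^2(2\alpha))}$ such that, for $n\ge B^3$, no mechanism is both $\alpha$-approximate and $(1+1/(B^3n))$-strategyproof on $n$-profiles. In particular, every $1$-strategyproof mechanism has approximation ratio $\Omega(\log n/(\log\log n)^2)$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:start} and~\ref{lem:step}, the pairs $(m,1),(m-1,2),\dots,(1,m)$ are all good. This contradicts Lemma~\ref{lem:end}. For the last claim, take the largest $\alpha$ with $B^3\le n$.
\end{proof}

\section{Concluding Remarks}

For two facilities in the model of~\cite{FHP}, the best strategyproofness factor compatible with a constant approximation ratio is $1+\Theta(1/n)$, and requiring Lipschitz continuity does not change this rate. We have not tried to optimize the constants, and a mechanism with the same rate and practical constants would be valuable.

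For exact strategyproofness, the best approximation ratio lies between $\Omega(\log n/(\log\log n)^2)$ and $O(n)$. Closing this gap is the most immediate open problem. Both of our proofs rely on the interval representation of a facility, which is specific to the Manhattan distance. We do not know whether the same rate holds for Euclidean distance or for more than two facilities.

\appendix
\section{Lipschitz Continuity of the Rule of Section~\ref{sec:base}}\label{app:lip}

We prove Lemma~\ref{lem:lipbase}. It suffices to treat vectors $x$ and $x'$ that differ in one coordinate, by $\delta>0$. Let $\eta=16\omega\delta$, and let primes refer to $x'$. By symmetry, it is enough to show that none of $p$, $V(p)$, and $a$ decreases by more than $O(\delta)$.

Let $\theta>\eta$ and $N(\theta/2)\ge1$. If $x_i'<(\theta-\eta)/2$, then $x_i<\theta/2$. Hence $\Lambda'(\theta-\eta)\le\Lambda(\theta)+\delta$ and $N'((\theta-\eta)/2)\ge N(\theta/2)$. It follows that
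\begin{equation}\label{eq:shift}
A'(\theta-\eta)\ge A(\theta)-2\eta-\kappa\delta.
\end{equation}

\emph{The value $p$.} Suppose that $p>\eta$, and compare $F'(p-\eta)$ with $F(p)$. Agents with $x_i\ge p$ have $x_i'\ge p-\eta$. There is at least one such agent, and the term of each grows by at least $(\omega-2)\eta-\omega\delta\ge2\delta$. The remaining terms decrease by at most $2\delta$ in total. So $F'(p-\eta)\ge0$ and $p'\ge p-\eta$. This bound is trivial if $p\le\eta$. By symmetry, $|p-p'|\le\eta$.

\emph{The value $V(p)$.} Terms with $\theta\le\eta$ are at most $\eta$. For a positive term with $\eta<\theta\le p$, use $\theta-\eta\le p'$ in $V'(p')$. The subtracted penalty grows by at most $3\eta/2$, so \eqref{eq:shift} gives $V'(p')\ge V(p)-O(\delta)$.

\emph{The value $a$.} We may assume that $a>2\eta$. Let $t\ge a$ be an anchor and let $\theta=t-\eta\ge t/2$. Every agent with $x_i\ge t$ has $x_i'\ge\theta$, so $N'(\theta)\ge N(t)\ge1$. The function $w$, extended by zero to nonpositive arguments, is $4$-Lipschitz. By Lemma~\ref{lem:adm}(ii),
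\[
\omega W'(\theta)\le N(t)\Bigl(1-\frac{\eta}{2t}\Bigr)+\frac{4\omega\delta}{\theta}\le N(t)-\frac{\eta}{2t}+\frac{8\omega\delta}{t}=N(t).
\]
So $\theta$ is admissible for $x'$ unless $A'(\theta)\le0$. Either way, \eqref{eq:shift} gives $a'\ge A'(\theta)\ge a-O(\delta)$.

Since $b=2p-\max(a,V(p))$, the lemma follows. \qed
\end{document}
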